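# The Price of the Approximate Triangle Inequality in k-Service Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-service clustering, costs obey the triangle inequality only up to a factor $\alpha$, and every data point may serve as a facility. The second property suggests that the factor $\alpha$ should be paid only once, as it is for k-center. We ask whether an $O(\alpha)$-approximation exists, and how many extra facilities it needs.

Under the Small-Set Expansion Hypothesis, we show that the best polynomial-time ratio with $(1+\varepsilon)k$ facilities is $\alpha\cdot\varepsilon^{-1+o(1)}$ for all small $\varepsilon\ge\alpha^{-1/2}$. With exactly $k$ facilities it is at least $\alpha^{3/2-o(1)}$. The lower bounds allow unlimited memory, while the ratio $O(\alpha/\varepsilon)$ is attained in one pass over a stream.

The same phenomenon occurs in ordinary metrics. Minimizing the $\ell_z$ norm of the connection distances, with centers chosen among the points, becomes the 2-approximable k-center problem at $z=\infty$. We show that for every sufficiently large finite $z$ it is hard to approximate within $2.302$. All of our lower bounds hold unconditionally as integrality gaps of the standard linear program.

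## 1 Introduction

Braverman, Meyerson, Ostrovsky, Roytman, Shindler, and Tagiku [4] analyze their streaming k-means algorithm in a general setting, which they call *k-service clustering*. Its costs satisfy an $\alpha$-approximate triangle inequality, and the data set $X$ is contained in the set $Y$ of permitted facilities. They treat $\alpha$ as a constant. Their online facility location routine pays $O(\alpha)$ times the optimum, but it opens logarithmically more facilities than are allowed. By the time only $k$ remain, the guarantee has grown to $\Theta(\alpha^7)$ times the ratio of an offline subroutine.

How much of this growth is necessary? There is a good reason to expect that none is. Two points of the same optimum cluster are related by a single use of the triangle inequality, and since $X\subseteq Y$, either may serve the other. This is why k-center has ratio 2, and it defeats the usual reductions that force a point to travel along three edges. Those reductions give only $\Omega(\alpha)$ here.

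We show that this expectation is false, and we determine how the ratio grows as spare facilities are taken away. With $(1+\varepsilon)k$ facilities, the filtering method of Lin and Vitter [17] gives $O(\alpha/\varepsilon)$, and it can be run on a stream (Theorem 2.1). Our main result is that this bound is essentially optimal all the way down to $\varepsilon=\alpha^{-1/2}$ (Theorem 4.1).

The result also holds when the cost is the $z$th power of a metric, over a shorter range of $\varepsilon$. It follows that the approximability of $\ell_z$-norm clustering does not converge to that of k-center (Corollary 4.1). Table 1 summarizes the bounds. For exactly $k$ facilities we rule out the natural answers $O(\alpha)$ and 2, but we do not determine the optimal ratios.

| Objective | Facilities | Lower bound from set cover | Our lower bound | Upper bound |
|---|---|---|---|---|
| k-service | $(1+\varepsilon)k$, $\varepsilon\ge\alpha^{-1/2}$ | $\Omega(\alpha)$ | $\alpha\varepsilon^{-1+o(1)}$ | $O(\alpha/\varepsilon)$ |
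| k-service | $k$ | $\Omega(\alpha)$ | $\alpha^{3/2-o(1)}$ | $O(\alpha^2)$ |
| $\ell_z$ norm, $z\to\infty$ | $(1+\beta^{-z})k$, $1<\beta\le1.151$ | $2$ | $2\beta$ | $2\beta$ |
| $\ell_z$ norm, $z\to\infty$ | $k$ | $2$ | $\frac{1+\sqrt{13}}2>2.302$ | $3$ [5] |

Table 1: Polynomial-time ratios when $X\subseteq Y$. Our lower bounds assume the Small-Set Expansion Hypothesis.

### 1.1 Related Work

If facilities may be forbidden at the data points, then $z$th powers of a metric are hard to approximate within $1+(3^z-1)/e$, by the argument of Jain, Mahdian, and Saberi [14]. Algorithms with ratio of order $3^z$ are known; see Byrka et al. [5]. A recent preprint gives the matching ratio $1+2/e+\varepsilon$ for k-median [18].

Much less is known when $X\subseteq Y$. Anand and Lee [1] studied how this condition changes k-median. Cohen-Addad, Karthik, and Lee [8] proved hardness of 2 and 4 for continuous k-median and k-means, which is $2\alpha$ in both cases. We know of no earlier lower bound that is superlinear in $\alpha$.

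The closest observation is due to Kaplan and Naori [15]. They note that the ratio of $D^z$-sampling, measured in the $\ell_z$ norm, tends to 3 and not to the factor 2 of Gonzalez's algorithm [11]. That statement concerns one algorithm, whereas ours concerns every polynomial-time algorithm.

### 1.2 High Level Ideas

Imagine $m$ groups of points and a budget slightly below $m$, so that a fraction of about $\theta$ of the groups must be closed. Each group has *heavy* points close to its core and *light* points farther out. Each light point is also adjacent to a *hub*, and hubs are shared between groups. In a good instance, some $\theta$ fraction of the groups uses few hubs. The optimum closes those groups and opens their hubs.

An algorithm that cannot find those groups has two options. It may close other groups and leave their light points three edges from any facility. That costs about $\theta\alpha^2$ times the optimum. Alternatively, it may imitate the k-center algorithm and place facilities at or next to many hubs. To pay for these it must close far more groups, whose heavy points then travel two edges. That costs about $\alpha/\theta$ times the optimum. The options balance at $\theta=\alpha^{-1/2}$.

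One difficulty remains. The heavy points of closed groups need cheap service in the good instance, and the algorithm must not be able to give the same service to every group. We provide it through copies of a hard set cover instance, placed alongside the hubs.

### 1.3 Our Techniques vs. Prior Work

Our contribution is the lower bound construction of Section 3. Its heavy and light points resemble the two radii of priority k-center with outliers [2], but here a single sum must enforce both the priorities and the outlier budget. The groups are hidden by a densest subhypergraph problem, which we derive from the expansion theorem of Raghavendra, Steurer, and Tulsiani [20] by standard random walk estimates. Ghoshal and Lee [10] prove sharper hardness for that problem. Their completeness loses a logarithmic factor, which our set cover step cannot afford.

The algorithms of Section 2 adapt known methods, and we include them to show that the lower bound is tight. They combine filtering [17], the rounding of Charikar, Guha, Tardos, and Shmoys [7], and the round-or-cut approach of Chakrabarty, Negahbani, and Sarkar [6], which needs no access to $Y$.

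### 1.4 Definitions

**Definition 1.1.** (k-service clustering [4]) The input is a multiset $X$ of $n$ points from a set $Y$, with a symmetric cost $\delta\ge0$ on $Y$ such that $\delta(x,x)=0$ and
$$\delta(x,x'')\le\alpha[\delta(x,x')+\delta(x',x'')]$$
for all $x,x',x''$. The cost of $K\subseteq Y$ is $\mathrm{cost}(X,K)=\sum_{x\in X}\delta(x,K)$, where $\delta(x,K)=\min_{y\in K}\delta(x,y)$. We write $OPT$ for the least cost of $k$ facilities.

We take $\alpha\ge1$ and $\varepsilon$ to be rational, and scale costs to integers when running an algorithm. The $z$th power of a metric satisfies the definition with $\alpha=2^{z-1}$. Throughout, $z$ is a positive integer.

**Definition 1.2.** (Small-Set Expansion Hypothesis, SSEH [19]) The expansion of a vertex set is the probability that one random walk step leaves it, starting from the stationary distribution on the set. The hypothesis says that for every $\eta>0$ there is $\mu>0$ for which the following cases are NP-hard to distinguish: some set of volume $\mu$ has expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

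## 2 Streaming Algorithm for k-Service Clustering

**Theorem 2.1.** *Let $0<\varepsilon\le1$. A one-pass polynomial-time algorithm storing $O(\alpha^4k^2\log^4n)$ weighted points finds, with probability at least $1-1/n$, both*

- *at most $(1+\varepsilon)k$ facilities of cost at most $3\alpha(1+1/\varepsilon)\,OPT$, and*
- *at most $k$ facilities of cost at most $9\alpha^2\,OPT$.*

We prove the offline version here. Appendix A transfers it to the stream by sampling.

**Lemma 2.1.** *Let $P\subseteq Y$ have positive integer weights $w_j$. In polynomial time, using only costs within $P$, we can find at most $(1+\varepsilon)k$ points of $P$ with cost at most $2\alpha(1+1/\varepsilon)OPT$. We can also find at most $k$ points of $P$ with cost at most $8\alpha^2OPT$.*

*Proof.* Let $I\subseteq P$ have more than $k$ points, with positive pairwise costs, and put $R_i=\delta(i,I\setminus\{i\})$. We claim that the optimum service costs $C_j$ satisfy
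$$\sum_{i\in I}\frac{2\alpha C_i}{R_i}\ \ge\ |I|-k.\tag{1}$$
If two points $i,i'$ whose terms are below 1 shared an optimum facility, then
$$\delta(i,i')\le\alpha(C_i+C_{i'})<(R_i+R_{i'})/2\le\delta(i,i').$$
So at most $k$ terms are below 1, which proves (1).

Fix an integer $T$ and a parameter $\lambda>1$. Run the ellipsoid method [12] over vectors $C\ge0$ with $\sum w_jC_j\le T$, using Algorithm 1 as the separation routine.

**Algorithm 1** Filtering a proposed cost vector.

1. $I\leftarrow\emptyset$.
2. For each $j\in P$, in nondecreasing order of $C_j$:
   - if $\delta(j,I)>2\alpha\lambda C_j$, add $j$ to $I$ (here $\delta(j,\emptyset)=\infty$);
   - let $\pi(j)$ be a point of $I$ nearest to $j$.
3. If $|I|>k$ and (1) fails, return that inequality. Otherwise accept.

For $T\ge OPT$ the optimum vector is never cut off, so some vector is accepted. Binary search therefore gives an accepted vector with $T\le OPT$. It satisfies $\sum w_j\delta(j,\pi(j))\le2\alpha\lambda T$ and $C_{\pi(j)}\le C_j$. If $|I|\le k$ we are done. Otherwise put $u_i=2\alpha C_i/R_i$. The scanning order ensures that $u_i<1/\lambda$.

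For the first claim take $\lambda=1+1/\varepsilon$. Then (1) gives $|I|-k\le|I|/\lambda$, so $|I|\le(1+\varepsilon)k$.

For the second take $\lambda=2$. Join each point of $I$ to its nearest neighbor in $I$, breaking ties by a fixed order on pairs. This gives a forest. One of its two color classes, $A$, has $\sum_{i\in A}2u_i\ge|I|-k$.

Let $W_i$ be the weight of $\pi^{-1}(i)$, and delete the $|I|-k$ points of $A$ with the smallest $W_iR_i$. Since $2u_i<1$, their total is at most
$$\sum_{i\in A}2u_iW_iR_i=4\alpha\sum_{i\in A}W_iC_i\le4\alpha T.$$
The nearest neighbor of each deleted point survives. The final cost is thus at most $\alpha(4\alpha T+4\alpha T)$. ∎

## 3 The Hard Instances

### 3.1 Two Gap Problems

Fix $\theta,\nu,\gamma\in(0,1)$, with $\theta$ rational, and positive integers $r,B$.

**Definition 3.1.** A *pair* consists of a hypergraph and a set system with a budget $t$. The hypergraph has $m$ nonempty edges of size at most $r$, possibly repeated. Its vertices have positive integer weights $w_v$, written in unary, with total $W$. The *measure* of a vertex set is its weight divided by $W$.

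The pair is a *yes-pair* if:

- (Y1) some vertex set of measure at most $B\theta$ contains at least $\theta m$ edges;
- (Y2) some $t$ sets cover all elements.

It is a *no-pair* if:

- (N1) every vertex set of measure $x$ contains at most $\theta m/4$ edges if $x\le\nu$, and at most $2xm$ edges otherwise;
- (N2) any collection of at most $128Bt$ sets leaves at least a $\gamma$ fraction of the elements uncovered.

**Lemma 3.1.** *Assume SSEH. For every $\eta\in(0,1)$ there are $r,B,\gamma$ such that, for every sufficiently small rational $\theta$ and $\nu=\theta^\eta$, it is NP-hard to distinguish yes-pairs from no-pairs.*

The proof is in Appendix B. It is essential that $r,B,\gamma$ do not depend on $\theta$.

### 3.2 The Construction

Scaling all vertex weights, or repeating all edges equally often, preserves Definition 3.1. We may therefore assume that $\theta m/4$ is an integer and that
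$$H:=tW=\frac{m}{8B}.$$
Set $k=m-3\theta m/4$.

Give each vertex $v$ exactly $w_v$ *blocks*. A block has $t$ *hubs* and its own copy of the set system, so there are $H$ hubs in all. Every hub is a point of our instance, and so is every set of every copy.

Call each hyperedge $g$ a *group*, and give it a point $q_g$, its *core*. For every $v\in g$, add the following points and links.

- For each element $e$ in a block of $v$, add a *heavy* point $p(g,e)$. Link it to $q_g$ and to each set of that block which contains $e$.
- For each hub $h$ in a block of $v$, add a *light* point $\ell(g,h)$. Link it to $q_g$ and to $h$.

For each pair $(g,v)$, the heavy points share total weight 1 equally, and the light points share total weight $\omega$ equally. Cores, hubs and sets have weight zero for now. Every point is a permitted facility.

Suppose the core–heavy, heavy–set, core–light and light–hub links cost at most $c_1,c_2,c_3,c_4$, respectively. We choose these values and $\omega$ in Section 3.3.

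**Lemma 3.2.** *For a yes-pair, some $k$ facilities have cost at most*
$$rm\,[\,c_1+\theta c_2+\omega(c_3+\theta c_4)\,].\tag{2}$$

*Proof.* Choose $\theta m$ groups inside the vertex set of (Y1), and open the cores of all other groups. In each block of that vertex set, open all $t$ hubs and a cover by $t$ sets. This adds at most $2B\theta H=\theta m/4$ facilities. Points of the chosen groups use these hubs and sets, and all other points of positive weight use their cores. ∎

Now consider an arbitrary facility set $K$. We use four terms.

- A group is *closed* if $K$ contains neither its core nor any of its heavy points.
- A hub is *touched* if $K$ contains it or a light point linked to it.
- A heavy point is *exposed* if its group is closed and $K$ contains no set linked to it.
- A light point is *stranded* if its group is closed, $K$ contains no light point of that group, and its hub is untouched.

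**Lemma 3.3.** *For a no-pair and $|K|\le m-\theta m/2$, either the stranded points weigh at least $\theta\omega m/8$, or the exposed points weigh at least $\gamma\nu m/(64B)$.*

*Proof.* Let $Z$ be the number of closed groups. Let $b$ be the number of hubs, sets and light points in $K$. At most $|K|-b$ groups are not closed, so
$$Z\ge\theta m/2+b.\tag{3}$$

Suppose first that $b\le\nu H/2$. Call a vertex *busy* if at least half of its hubs are touched. At most $b$ hubs are touched, so the busy vertices have measure at most $2b/H\le\nu$. By (N1), at most $\theta m/4$ groups consist entirely of busy vertices.

By (3), at least $\theta m/2$ closed groups have no light point in $K$. At least $\theta m/4$ of these have a vertex that is not busy. Each such group has stranded weight at least $\omega/2$, which gives the first alternative.

Now suppose that $b>\nu H/2$, so that $Z\ge\nu m/(16B)$. Call a vertex $v$ *rich* if $K$ contains more than $64Btw_v$ sets from its blocks. The rich vertices have measure at most
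$$\frac{b}{64BH}=\frac{b}{8m}\le\frac{Z}{8m}.$$
By (N1) and (3), they contain at most $\max\{\theta m/4,\,Z/4\}\le Z/2$ groups.

Hence at least $Z/2$ closed groups have a vertex that is not rich. At least half the blocks of such a vertex have at most $128Bt$ sets in $K$. By (N2), the group then has exposed weight at least $\gamma/2$. The total is at least $\gamma Z/4\ge\gamma\nu m/(64B)$. ∎

### 3.3 Choosing the Costs

Let $s_*=(1+\sqrt{13})/4\approx1.1514$, the positive root of $2s(2s-1)=3$.

**Lemma 3.4.** *Suppose that either*

- *(a) $\theta\ge\alpha^{-1/2}$, or*
- *(b) $\alpha=2^{z-1}$ and $\theta=s^{-z}$ for a rational $s\in(1,s_*]$.*

*Then there are a weight $\omega$, a number $U$, and a cost $\delta$ satisfying the $\alpha$-approximate triangle inequality, such that:*

1. *the bound (2) is at most $4rUm$;*
2. *every exposed point has service cost at least $U\alpha/\theta$;*
3. *every stranded point has service cost at least $U\alpha/(\theta^2\omega)$.*

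*In case (b), $\delta$ is the $z$th power of a metric.*

*Proof.* (a) Add a link between every two heavy points of the same group. Give the core–heavy links cost 1 and all other links cost $\alpha$. Points at link distance two have cost $\alpha^2$, and all remaining pairs have cost $\alpha^3$.

We check the inequality for distinct $x,x',x''$. If one of $\delta(x,x')$ and $\delta(x',x'')$ is at least $\alpha^2$, the right side is at least $\alpha^3$. Otherwise both pairs are links, so $\delta(x,x'')\le\alpha^2$. This suffices if either link costs $\alpha$. If both cost 1, then $x$ and $x''$ are heavy points of one group, and $\delta(x,x'')=\alpha$.

Take $\omega=\theta$ and $U=\theta\alpha\ge1$. The bracket in (2) is $1+2\theta\alpha+\theta^2\alpha\le4U$.

An exposed point is neither in $K$ nor linked to a point of $K$. It pays at least $\alpha^2=U\alpha/\theta$.

The points within two links of $\ell(g,h)$ are $q_g$, the heavy and light points of $g$, the hub $h$, and the light points linked to $h$. If $\ell(g,h)$ is stranded, none of these is in $K$. It pays $\alpha^3\ge\alpha^2/\theta^2=U\alpha/(\theta^2\omega)$.

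(b) Put $a=2s-1>1$. Give the core–heavy, heavy–set, core–light and light–hub links the lengths
$$1,\qquad s,\qquad a,\qquad as.$$
Let $d$ be the shortest-path metric, truncated at 4, and let $\delta=d^z$. Take $\omega=a^{-z}$ and $U=1$. Each of the four terms in the bracket of (2) equals 1.

Consider a simple path from a heavy point. If it starts toward a set, it has length $2s$ after two links. If it starts toward the core, it continues either to a light point, at length $1+a=2s$, or to a heavy point of the same group. Continuing from the latter gives length $2+s\ge2s$. So every point at distance less than $2s$ is the core, a heavy point of the group, or a linked set. An exposed point therefore pays at least $(2s)^z=2\alpha/\theta$.

A simple path of three links from a light point has length
$$a+1+s,\qquad 2a+as,\qquad\text{or}\qquad 2as+a.$$
The smallest of these is $a+1+s=3s<4$. As in (a), a stranded point has no facility within two links, so it pays at least $(3s)^z$. Since $2sa\le3$,
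$$(3s)^z\ge(2s^2a)^z=\frac{2\alpha}{\theta^2\omega}.\qquad∎$$

To remove the weights, give a point of weight $w$ the multiplicity $\lfloor Qw\rfloor+1$. Choose $Q$ polynomially large, so that the number of distinct points times the largest cost is at most $QrUm$. Every permitted facility now occurs in $X$. Lemmas 3.2–3.4 give the following.

**Corollary 3.1.** *In either case of Lemma 3.4, put $T=5QrUm$. A yes-pair gives an instance with $X=Y$ and $OPT\le T$. For a no-pair, every set of at most $(1+\theta/4)k$ facilities costs at least*
$$\frac{\gamma\nu}{320Br}\cdot\frac{\alpha}{\theta}\cdot T.$$

*Proof.* The yes bound is $4QrUm$ plus at most $QrUm$ for rounding. For the no bound, $(1+\theta/4)k\le m-\theta m/2$, so Lemma 3.3 applies. Its two alternatives cost at least $\frac18QUm\alpha/\theta$ and $\frac{\gamma\nu}{64B}QUm\alpha/\theta$, respectively. ∎

## 4 From Hard Instances to Approximation Thresholds

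We treat general costs and powers of metrics together. For $\varepsilon\ge0$, with $1/0=\infty$, define
$$M=\begin{cases}\min\{1/\varepsilon,\ \sqrt\alpha\}&\text{for general costs},\\[2pt] \min\{1/\varepsilon,\ s_*^{\,z}\}&\text{for $z$th powers of metrics, where }\alpha=2^{z-1}.\end{cases}$$

**Theorem 4.1.** *Assume SSEH. For every $\eta\in(0,1)$ there is $M_0$ such that the following holds for all fixed parameters with $M\ge M_0$. Given an instance with $X=Y$ and a number $T$, it is NP-hard to distinguish whether*

- *some $k$ facilities cost at most $T$, or*
- *every set of at most $(1+\varepsilon)k$ facilities costs more than $\alpha M^{1-\eta}\,T$.*

*Proof.* Choose a rational $\theta\in[4/M,8/M]$. In the metric case choose it of the form $s^{-z}$ with $s$ rational. Then $\varepsilon\le\theta/4$, and for $M>8$ the relevant hypothesis of Lemma 3.4 holds.

Apply Lemma 3.1 with $\eta/2$ in place of $\eta$, followed by Corollary 3.1. The gap is at least $c\,\alpha M^{1-\eta/2}$, where $c>0$ depends only on $\eta$. This exceeds $\alpha M^{1-\eta}$ once $M$ is large enough. ∎

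Together with Theorem 2.1, this gives the first two rows of Table 1. Taking $z$th roots gives the other two.

**Corollary 4.1.** *Assume SSEH and $P\ne NP$. Consider minimizing the $\ell_z$ norm of the connection distances in a metric, with centers chosen among the input points.*

1. *Let $1<\beta\le s_*$, and allow $(1+\beta^{-z})k$ centers. As $z\to\infty$, the best polynomial-time ratio tends to exactly $2\beta$.*
2. *With $k$ centers, every ratio below $(1+\sqrt{13})/2$ is unattainable for all sufficiently large $z$.*

*Proof.* For the first claim, Lemma 2.1 gives the ratio $(2^z(1+\beta^z))^{1/z}$, which tends to $2\beta$. For every $\eta$ and all large $z$, Theorem 4.1 excludes $(2^{z-1}\beta^{z(1-\eta)})^{1/z}$, which tends to $2\beta^{1-\eta}$. The second claim follows by taking $\beta=s_*$. ∎

Finally, we give a version that needs no complexity assumption. The standard relaxation minimizes $\sum_{j\in X}\sum_{i\in Y}\delta(i,j)x_{ij}$ subject to $\sum_ix_{ij}=1$, $0\le x_{ij}\le y_i$ and $\sum_iy_i\le k$.

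**Theorem 4.2.** *Whenever $M>8$, there is an instance with $X=Y$ on which every set of at most $(1+\varepsilon)k$ facilities costs $\Omega(\alpha M)$ times the value of the standard relaxation. In particular, the integrality gap of k-service clustering is $\Omega(\alpha^{3/2})$.*

*Proof.* Choose $\theta$ as in Theorem 4.1, and put $r=B=1$ and $\nu=1/2$. The hypergraph with one vertex and one edge satisfies (N1).

Take $t=2$ and a system of 1024 sets. For each choice of 512 of them, create one element belonging to exactly those sets. Any 256 sets miss some element, so (N2) holds with an absolute constant $\gamma$. By Corollary 3.1, every integral solution costs $\Omega(\alpha M)\,T$.

Fractionally, open each core to extent $1-\theta$, each hub to extent $\theta$, and each set to extent $\theta/512$. The total is $(1-\theta)m+2\theta H=k$. Each heavy or light point receives $1-\theta$ from its core and $\theta$ from its sets or its hub. The weighted cost is at most (2), so after rounding the multiplicities the value is at most $T$. ∎

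## A Proof of Theorem 2.1

We use sensitivity sampling [16] inside merge-and-reduce [13]. See [3] for more economical constructions under approximate triangle inequalities.

Let $\mathcal K$ consist of one optimum solution and all nonempty sets of at most $2k$ stream points. Then $\log|\mathcal K|=O(k\log n)$.

To reduce a weighted set $P$, apply Lemma 2.1 with $2k$ in place of $k$. This gives a set $D$ of at most $2k$ points with $\mathrm{cost}(P,D)\le\rho\,\mathrm{cost}(P,K)$ for all $K\in\mathcal K$, where $\rho=8\alpha^2$. Let $P_i$ be the cluster of $i\in D$. Averaging $\delta(i,K)\le\alpha[\delta(i,j)+\delta(j,K)]$ over $j\in P_i$ gives
$$\delta(i,K)\le\alpha(\rho+1)\,\frac{\mathrm{cost}(P,K)}{w(P_i)}.$$
For $j\in P_i$ it follows that $w_j\delta(j,K)\le\sigma_j\,\mathrm{cost}(P,K)$, where
$$\sigma_j=\alpha\rho\,\frac{w_j\delta(j,i)}{\mathrm{cost}(P,D)}+\alpha^2(\rho+1)\frac{w_j}{w(P_i)}.$$
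The first term is omitted if $\mathrm{cost}(P,D)=0$. The sum $\Sigma$ of the $\sigma_j$ is $O(\alpha^4k)$.

Draw $N=O(\Sigma\,\xi^{-2}k\log n)$ independent samples, choosing $j$ with probability $\sigma_j/\Sigma$ and giving it weight $w_j\Sigma/(N\sigma_j)$. The sampled cost of $K$ is unbiased, and each sample contributes at most $(\Sigma/N)\,\mathrm{cost}(P,K)$. By Chernoff bounds, all costs for $K\in\mathcal K$ are preserved within $1\pm\xi$ with probability at least $1-n^{-3}$. Rounding the weights to $O(\log n)$ significant bits loses at most another factor $1\pm\xi$.

Keep at most one summary at each of $O(\log n)$ levels. Whenever two share a level, merge them, reduce, and move the result up one level. Take $\xi$ to be a small constant divided by $\log n$. The memory is $O(\alpha^4k^2\log^4n)$ points.

With probability at least $1-1/n$, the union of the final summaries preserves all costs for $K\in\mathcal K$ within $1\pm1/20$. Apply Lemma 2.1 to this union. Its outputs lie in $\mathcal K$, so its ratios grow by a factor of at most $21/19<9/8$. ∎

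## B Proof of Lemma 3.1

We give one reduction for the hypergraph and one for the set system. Applying both to the same 3SAT formula produces a yes-pair or a no-pair.

### B.1 The Hypergraph

For a weighted graph, let $\mu$ be the stationary measure and $\mathsf P$ the random walk operator. Let $G(S)$ be the probability that both ends of a stationary random edge lie in $S$.

We use Theorem 3.5 of [20], with its noise parameter fixed to a small absolute constant. It gives a constant $\varrho\in(0,1)$ such that, under SSEH, the following cases are NP-hard to distinguish for every positive integer $q$ and every $\zeta>0$.

- Some $S$ has $\mu(S)=1/q$ and $G(S)\ge\mu(S)/2$.
- Every $S$ has $G(S)\le\Gamma_\varrho(\mu(S))+\zeta$.

Here $\Gamma_\varrho(x)$ is the probability that two $\varrho$-correlated standard Gaussians both lie in a half-line of measure $x$. Hypercontractivity gives $\Gamma_\varrho(x)\le x^{1+\kappa}$, with $\kappa=(1-\varrho)/(1+\varrho)$.

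Fix an even integer $L\ge8/(\eta\kappa)$, and put
$$r=L+1,\qquad B=2^{L+3},\qquad q=\lfloor2^{-L-1}/\theta\rfloor,\qquad\zeta=\theta^8.$$
Weight the vertices by $\mu$. Let a random hyperedge be the vertex set of a stationary walk with $L$ steps.

In the first case, $S$ has measure $1/q\le B\theta/2$. Let $\mathsf A$ be the restriction of $\mathsf P$ to $S$, and let $u=1_S/\sqrt{\mu(S)}$. Since $\mathsf A$ is self-adjoint and $L$ is even, Jensen's inequality shows that the walk stays in $S$ with probability
$$\mu(S)\langle u,\mathsf A^Lu\rangle\ge\mu(S)\langle u,\mathsf Au\rangle^L\ge2^{-L}/q\ge2\theta.$$

In the second case, let $\mu(S)\le2\nu$. Define $f_0=1_S$ and $f_{j+1}=1_S\cdot\mathsf Pf_j$, and put $N_j=\|f_j\|_2^2$. Then $0\le f_{j+1}\le f_j\le1$, and the walk stays in $S$ with probability $\mathbb Ef_L\le\sqrt{N_L}$.

Let $f^-$ and $f^+$ be the smaller and larger values of $f_j$ on a random edge. Clearly $\mathbb E(f^+)^2\le2N_j$. The level sets of $f_j$ lie in $S$, so
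$$\mathbb E(f^-)^2=\int_0^1G(\{f_j^2>\tau\})\,d\tau\le(2\nu)^\kappa N_j+\zeta.$$
By the Cauchy–Schwarz inequality,
$$N_{j+1}=\langle f_{j+1},\mathsf Pf_j\rangle\le\langle f_j,\mathsf Pf_j\rangle=\mathbb E[f^-f^+]\le\sqrt{2(2\nu)^\kappa}\,N_j+\sqrt{2\zeta}.$$
For small $\theta$ this gives
$$N_L\le\big(2(2\nu)^\kappa\big)^{L/2}+L\sqrt{2\zeta}=O_\eta(\theta^4).$$
Hence $S$ contains the hyperedge with probability at most $\theta/8$. Also, since the walk starts from $\mu$, any set of measure $x$ contains the hyperedge with probability at most $x$.

Finally, approximate both distributions by polynomially bounded integer weights and multiplicities, with total variation error much smaller than $\theta$. Each bound above has a factor of two to spare, so (Y1) and (N1) follow.

### B.2 The Set System

Trevisan [21], building on Feige [9], shows that set cover with sets of size at most $\Delta$ has an NP-hard gap of $\ln\Delta-O(\ln\ln\Delta)$. Choose $\Delta$, depending only on $B$, so that it is NP-hard to distinguish a cover of size $t$ from the absence of a cover of size $(128B+1)t$.

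We may assume that every element lies in some set and that there are at most $\Delta t$ elements. Any other instance is evidently negative and can be replaced by a fixed negative instance with these properties.

In the negative case, any $128Bt$ sets leave more than $t$ elements uncovered, since otherwise $t$ further sets would complete a cover. Thus (N2) holds with $\gamma=1/\Delta$. The positive case is (Y2). ∎
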